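# Dual Formulation for Non-Rectangular $L_p$ Robust MDPs by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Gupta, Elfatihi, Ramponi, Levy and Mannor derived a dual formulation for robust Markov decision processes (MDPs) whose kernel ranges over a non-rectangular $L_p$ ball. Their derivation builds on the solution of rectangular robust MDPs. This note gives a self-contained proof that needs only the triangle inequality and one scalar linear equation. The main observation is that the rows of a perturbation can all be turned to their average direction without changing the occupancy measure. Every kernel in the ball is therefore matched exactly, for all rewards at once, by a rank-one perturbation of the nominal kernel. The proof covers all $p\in[1,\infty]$ and applies unchanged to other norms on the rows.

## 1 Introduction

A robust MDP scores a policy by its lowest return over a set of transition kernels. Dynamic programming applies when this set is rectangular, that is, a product over states or over state-action pairs [5, 6, 7]. For general convex sets, even evaluating one policy is NP-hard [7].

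An $L_p$ ball around a nominal kernel makes all states share one budget, so it is in general not rectangular. Kumar et al. [1] nevertheless expressed its robust return, and its optimal robust return, through nominal quantities alone. This dual formulation [1, Lemma 3.3 and Theorem 3.4] is their main result, and their algorithms are built on it.

Their proof has three stages:

1. The ball is written as a union of `sa`-rectangular sets.
2. The worst kernel of each such set is shown to be a rank-one perturbation, by citing [3].
3. The perturbed matrix is inverted by the Sherman–Morrison formula.

Most of the work lies in the second stage. It rests on the fixed-point theory of robust Bellman operators [5, 6], on the regularized form of those operators [4], and on the optimal direction for a generalized standard deviation of the robust value function [3].

We bypass that stage by never solving the adversary's problem. The flow equation for an occupancy measure $d$ involves the kernel $P$ only through the vector $dP$, and a rank-one perturbation is enough to reproduce one vector.

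**Contributions.**

- We prove the dual formulation at full strength, including positivity of its denominator. The whole argument is Proposition 3.1 and Section 3.1. It uses no Bellman operator, comparison of value functions, dual norm or matrix inversion lemma.
- The argument describes every occupancy measure the adversary can produce. The rank-one description of the adversary therefore holds for nonlinear objectives too.
- We recover the binary search guarantee of [1], with two corrections to its statement.

### 1.1 Related Work

**Rectangular Robust MDPs.** Rank-one worst kernels for rectangular $L_p$ sets were found by Kumar, Derman, Geist, Levy and Mannor [3]. Formula (5) below, for the occupancy measure of a rank-one perturbation, is also theirs [3, Section 4.2]. We rederive it by the elimination that underlies the Sherman–Morrison formula.

**Non-Rectangular Robust MDPs.** The dual formulation and the use of row radii as variables are due to [1]. The abstract of the conference version [2] describes the same decomposition into rectangular sets, together with a polynomial-time evaluation algorithm for $p=1$. We know of no earlier proof by a different route.

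**Averaging and Rank-One Substitution.** The idea used here has classical relatives. Averaging a policy's decisions with visitation weights preserves its state-action frequencies [8, 9]. In backward error analysis, a matrix perturbation is replaced by a rank-one perturbation that acts identically on one vector [10]. Courtois and Semal [11] describe the stationary distributions of a family of Markov chains through the rows of a single inverse matrix. Our step applies this kind of reasoning to the adversary's perturbation.

## 2 Preliminary

Consider an MDP with $S$ states, $A$ actions, reward $R\in\mathbb R^{SA}$, initial distribution $\mu$ and discount factor $\gamma\in[0,1)$. A kernel is a row-stochastic $SA\times S$ matrix $P$ with rows $P_{sa}$. Let $\Pi$ be the set of stationary randomized policies. We identify $\pi\in\Pi$ with the row-stochastic $S\times SA$ matrix $H=H^\pi$ given by $(Hf)(s)=\sum_a\pi(a|s)f(s,a)$.

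**Occupancy Measures.** Both $HP$ and $PH$ are stochastic, so

$$
(I-\gamma HP)^{-1}H=\sum_{n\ge0}\gamma^n(HP)^nH=H(I-\gamma PH)^{-1}. \tag{1}
$$

The state-action occupancy measure is the nonnegative row vector $d_P^\pi=\mu^\top(I-\gamma HP)^{-1}H$, and the return is $J^\pi_P=d^\pi_PR$. By (1), $d_P^\pi$ is the *unique* solution $d$ of the flow equation

$$
d-\gamma\,dPH=\mu^\top H. \tag{2}
$$

**Robust Return.** For a compact set $\mathcal U$ of kernels, put

$$
J^\pi_{\mathcal U}=\min_{P\in\mathcal U}J^\pi_P,\qquad J^*_{\mathcal U}=\max_{\pi\in\Pi}J^\pi_{\mathcal U}.
$$

**Nominal Quantities.** Fix a nominal kernel $\hat P$, and let

$$
D^\pi=(I-\gamma H^\pi\hat P)^{-1},\qquad \mathcal D=\{D^\pi H^\pi\mid\pi\in\Pi\}.
$$

When $\pi$ is fixed, we write $D=D^\pi H^\pi$. By (1), this matrix is entrywise nonnegative and equals $H(I-\gamma\hat PH)^{-1}$. For $f\in\mathbb R^{SA}$, the nominal value function and return with reward $f$ are $v^\pi_f=Df$ and $J^\pi_f=\mu^\top Df$. We abbreviate $J^\pi_R$ to $J^\pi$.

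## 3 Method

Let $p\in[1,\infty]$ and $\beta\ge0$. With the matrix norm taken entrywise, the uncertainty set is

$$
\mathcal U_p=\{P\mid \|P-\hat P\|_p\le\beta,\ P\mathbf 1=\mathbf 1\}.
$$

We keep the standing assumption of [1] that $\beta$ is small enough for every member of $\mathcal U_p$ to be a kernel. The sets of radii and directions are

$$
\mathcal B=\{b\in\mathbb R_+^{SA}\mid\|b\|_p\le\beta\},\qquad
\mathcal K=\{k\in\mathbb R^S\mid\|k\|_p\le1,\ \mathbf 1^\top k=0\}.
$$

If $b\in\mathcal B$ and $k\in\mathcal K$, then $bk^\top$ has zero row sums and norm $\|b\|_p\|k\|_p\le\beta$. Hence $\hat P-bk^\top\in\mathcal U_p$. The next result says that these kernels already produce every attainable occupancy measure.

**Proposition 3.1 (Averaging).** *For every $\pi\in\Pi$ and $P\in\mathcal U_p$, there are $b\in\mathcal B$ and $k\in\mathcal K$ such that*

$$
d^\pi_P=d^\pi_{\hat P-bk^\top}.
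$$

*Proof.* Put $d=d^\pi_P$, $\Delta=\hat P-P$ and $b_{sa}=\|\Delta_{sa}\|_p$. Then $\|b\|_p=\|\Delta\|_p\le\beta$, so $b\in\mathcal B$. The entries of the vector $d\Delta$ sum to zero. Since $d\ge0$, the triangle inequality gives

$$
\|d\Delta\|_p=\Big\|\sum_{s,a}d_{sa}\Delta_{sa}\Big\|_p\le\sum_{s,a}d_{sa}b_{sa}=db.
$$

Hence $d\Delta=(db)k^\top$ for some $k\in\mathcal K$, where we take $k=0$ if $db=0$. This says that $dP=d(\hat P-bk^\top)$. So $d$ also solves the flow equation (2) of $\hat P-bk^\top$, whose solution is unique. $\square$

The vector $k$ is the average of the row directions $\Delta_{sa}/b_{sa}$ with weights $d_{sa}b_{sa}$. Its construction involves no optimization and does not depend on the reward.

### 3.1 Dual Formulation

It remains to solve the flow equation for $P=\hat P-bk^\top$, where $b\in\mathcal B$ and $k\in\mathcal K$ are arbitrary. Let $d=d^\pi_P$, and introduce the scalar $t=db\ge0$. Equation (2) reads $d(I-\gamma\hat PH)=(\mu-\gamma tk)^\top H$, that is,

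$$
d=\mu^\top D-\gamma t\,k^\top D. \tag{3}
$$

Multiplying on the right by $b$ gives an equation for $t$:

$$
(1+\gamma k^\top Db)\,t=\mu^\top Db. \tag{4}
$$

The coefficient of $t$ is positive. Indeed, it does not depend on $\mu$, and (4) holds for every initial distribution, so we may check this with $\mu$ uniform. If $Db=0$, the coefficient is $1$. Otherwise $Db\ge0$ makes the right side of (4) positive, and $t\ge0$ forces the coefficient to be positive too.

Solving (4) for $t$ and substituting into (3) proves the following.

**Lemma 3.2.** *For all $\pi\in\Pi$, $b\in\mathcal B$ and $k\in\mathcal K$, we have $1+\gamma k^\top Db>0$ and*

$$
d^\pi_{\hat P-bk^\top}=\mu^\top D-\gamma\,\frac{\mu^\top Db}{1+\gamma k^\top Db}\,k^\top D. \tag{5}
$$

The main result of [1] is now immediate.

**Theorem 3.3 (Dual Formulation; [1, Lemma 3.3 and Theorem 3.4]).** *For every $\pi\in\Pi$,*

$$
J^\pi_{\mathcal U_p}=J^\pi-\gamma\max_{b\in\mathcal B,\,k\in\mathcal K}\frac{J^\pi_b\,\langle k,v^\pi_R\rangle}{1+\gamma\langle k,v^\pi_b\rangle}, \tag{6}
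$$

*and the denominator is always positive. Consequently,*

$$
J^*_{\mathcal U_p}=\max_{D\in\mathcal D}\ \min_{b\in\mathcal B,\,k\in\mathcal K}\Big[\mu^\top DR-\gamma\,\mu^\top Db\,\frac{k^\top DR}{1+\gamma k^\top Db}\Big]. \tag{7}
$$

*Proof.* By Proposition 3.1 and Lemma 3.2, the occupancy measures of the kernels in $\mathcal U_p$ are exactly the vectors (5). Multiplying by $R$ and minimizing gives (6). Maximizing over $\pi$ gives (7). The extrema are attained because the bracket is continuous in $(\pi,b,k)$ on the compact set $\Pi\times\mathcal B\times\mathcal K$. $\square$

In [1, Theorem 3.4], the definition of $D^\pi$ is misprinted without $\gamma$. We have used the definition given in the preliminaries of that paper. The `sa`-rectangular and `s`-rectangular versions of (7) have the same proof (Appendix A).

### 3.2 Robust Policy Evaluation

Fix $\pi$, and let $\lambda^*=J^\pi-J^\pi_{\mathcal U_p}$. By (6), $\lambda^*$ is the maximum of a ratio with positive denominator. As in [1], it can be located by clearing the denominator, a device due to Dinkelbach [12]. Define

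$$
M_\lambda=\gamma\,(DR\,\mu^\top D-\lambda D),\qquad
F(\lambda)=\max_{b\in\mathcal B,\,k\in\mathcal K}k^\top M_\lambda b .
$$

Binary search starts from $[0,L]$, where $L=(\max R-\min R)/(1-\gamma)$. At step $n\ge1$, it evaluates $F$ at the midpoint $\lambda_n$ of the current interval. It keeps the upper half if $F(\lambda_n)>\lambda_n$, and the lower half otherwise.

**Theorem 3.4.** *For every real $\lambda$, the numbers $F(\lambda)-\lambda$ and $\lambda^*-\lambda$ have the same sign. In particular, $\lambda^*$ is the only fixed point of $F$, and*

$$
\big|(J^\pi-\lambda_n)-J^\pi_{\mathcal U_p}\big|\le2^{-n}L.
$$

The proof is in Appendix B. This is [1, Lemma 3.5 and Theorem 3.6] with two corrections.

First, the inequality between $\lambda$ and $\lambda^*$ is reversed in that lemma's statement, although the algorithm in [1] uses the right one.

Second, [1] uses $\widetilde F(\lambda)=\max_{b\in\mathcal B}\|\Phi M_\lambda b\|_q$ in place of $F$, where $\Phi=I-\mathbf 1\mathbf 1^\top/S$ and $1/p+1/q=1$. The two functions agree for $p=2$, the case implemented there, because $\Phi$ is the orthogonal projection onto zero-sum vectors. They can differ for other $p$. Appendix B gives an example with $p=1$ in which $\lambda^*$ is not a fixed point of $\widetilde F$.

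Neither correction affects the dual formulation.

## 4 Describing the Adversary

Proposition 3.1 preserves the whole occupancy measure, so it also describes an adversary whose objective is not a return.

**Theorem 4.1 (Worst Kernel).** *Fix $\pi$ and a continuous real function $g$ of the occupancy measure. Write $d(b,k)$ for the right side of (5). If $(b,k)$ minimizes $g(d(b,k))$ over $\mathcal B\times\mathcal K$, then $\hat P-bk^\top$ minimizes $g(d^\pi_P)$ over $\mathcal U_p$. In particular, every maximizer in (6) gives a worst kernel $\hat P-bk^\top$.*

*Proof.* By Proposition 3.1 and Lemma 3.2, both problems minimize $g$ over the same set of vectors, and $\hat P-bk^\top$ has occupancy measure $d(b,k)$. For the last claim, take $g(d)=dR$. $\square$

The linear case is [1, Theorem 4.1]. The general case includes, for example, the entropy of the normalized occupancy measure, or its distance from that of an expert.

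Equation (3) gives an interpretation. Any admissible change of dynamics has the same effect on occupancy as running the nominal dynamics from the possibly signed initial vector $\mu-\gamma tk$. The direction $k$ says where the adversary removes and adds mass. The scalar $t$ is the total discounted radius that the agent meets along its trajectory.

## 5 Discussion

The rank-one structure behind the dual formulation does not depend on the adversary acting optimally. It arises because the flow equation sees only a nonnegative combination of the row perturbations, and those perturbations lie in multiples of one convex set.

The argument concerns the exact form of the robust return. It does not bound the cost of evaluating $F$. Nor does it address the separate policy gradient claim [1, Theorem 5.2]. That claim imports a global convergence guarantee for general uncertainty sets, and Kitamura et al. [13] have since shown that such guarantees can fail.

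**Future Work.** The small-radius assumption ensures that $\hat P-bk^\top$ is a kernel. If a larger ball is intersected with the set of kernels, the averaged direction may be infeasible for some rows. It would be useful to know how many distinct directions are needed in that case.

## Appendix A: Other Uncertainty Sets

**Proposition A.1.** *Let $\|\cdot\|$ be any norm on $\mathbb R^S$, let $\mathcal K=\{k\mid\|k\|\le1,\ \mathbf 1^\top k=0\}$, and let $\mathcal B\subset\mathbb R^{SA}_+$ be nonempty and compact. Suppose that every member of*

$$
\mathcal U=\{P\mid P\mathbf 1=\mathbf 1,\ \exists\,b\in\mathcal B\ \ \forall s,a:\ \|P_{sa}-\hat P_{sa}\|\le b_{sa}\}
$$

*is a kernel. Then Proposition 3.1, Lemma 3.2 and Theorems 3.3 and 4.1 hold with $\mathcal U$ in place of $\mathcal U_p$.*

*Proof.* For $b\in\mathcal B$ and $k\in\mathcal K$, we have $\|b_{sa}k\|\le b_{sa}$, so $\hat P-bk^\top\in\mathcal U$. In Proposition 3.1, take for $b$ any vector witnessing $P\in\mathcal U$. The triangle inequality again gives $\|d\Delta\|\le db$. All other steps are unchanged. $\square$

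With the $L_p$ norm, a singleton $\mathcal B$ gives the `sa`-rectangular set. The choice $\mathcal B=\{b\ge0\mid\|b_s\|_p\le\beta_s\ \forall s\}$ gives the `s`-rectangular set.

In the latter case, [1] omits the constraint $b\ge0$. This does not change the value. For signed $b$, the matrix $\hat P-bk^\top$ still lies in $\mathcal U$, so (3) and (4) hold. If the coefficient in (4) were zero, then $\mu^\top Db=0$ for every $\mu$. This would give $Db=0$ and make the coefficient $1$, a contradiction. Hence (5) holds, and the additional pairs $(b,k)$ contribute only returns of kernels in $\mathcal U$.

## Appendix B: Robust Policy Evaluation

*Proof of Theorem 3.4.* Put

$$
c(b,k)=1+\gamma k^\top Db>0,\qquad \varphi(b,k)=\frac{\gamma\,(\mu^\top Db)(k^\top DR)}{c(b,k)}.
$$

Then $\lambda^*=\max\varphi$ by (6), and expanding the product shows that

$$
F(\lambda)-\lambda=\max_{b\in\mathcal B,\,k\in\mathcal K}c(b,k)\big(\varphi(b,k)-\lambda\big).
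$$

Both maxima are attained and $c>0$, so the right side has the sign of $\lambda^*-\lambda$.

Since $\hat P\in\mathcal U_p$ and every return lies between $\min R/(1-\gamma)$ and $\max R/(1-\gamma)$, we have $\lambda^*\in[0,L]$. The sign rule keeps $\lambda^*$ in the current interval. At step $n$, this interval has length $2^{1-n}L$ and midpoint $\lambda_n$. Hence $|\lambda_n-\lambda^*|\le2^{-n}L$. $\square$

**Example ($\widetilde F$ cannot replace $F$ for $p=1$).** Take $S=3$, $A=1$, $\gamma=2/3$, $\beta=1/2$ and $R=e_1$. Let $\mu$ and all rows of $\hat P$ be uniform. A perturbation changes each entry by at most $\beta/2<1/3$, so $\mathcal U_1$ consists of kernels.

Here $D=I+\frac23\mathbf 1\mathbf 1^\top$. Thus $\mu^\top D=\mathbf 1^\top$, $\Phi D=\Phi$, and $k^\top D=k^\top$ for $k\in\mathcal K$. Both $F$ and $\widetilde F$ maximize a seminorm of $b$ over $\mathcal B$, so it suffices to check the vertices $b=\beta e_i$. At these vertices,

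$$
M_\lambda b=\tfrac13D(e_1-\lambda e_i).
$$

For $p=1$, we have $\max_{k\in\mathcal K}k^\top w=(\max w-\min w)/2$. For $0\le\lambda\le1$, both maxima occur at $i=2$, giving

$$
F(\lambda)=\frac{1+\lambda}{6},\qquad \widetilde F(\lambda)=\frac{2+\lambda}{9}.
$$

The true penalty is therefore $\lambda^*=1/5$, whereas the fixed point of $\widetilde F$ in this range is $1/4$.
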